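# Computation rules for the symmetric maximum with fixed parentheses, and the length of their formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric maximum is not associative, and computation rules deal with this by placing parentheses once the terms are known. We ask whether the parentheses can be placed in advance, variables being allowed to repeat, and at what cost. Among the rules that ignore zero terms and the order of terms, this is possible exactly for the strong rule and an explicit family of its truncations. Our main result is a lower bound on the length of the corresponding formulas. For the strong rule on $n$ terms, the least length is $2^{\Theta(n)}$ on an infinite scale. On a scale with $k$ positive levels it is $n^{\Theta(k)}$, provided $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $n$ is large. The cost of the strong rule becomes polynomial, uniformly in the scale, if intermediate results can be reused or if the reflection $a\mapsto-a$ is allowed.

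## 1. Introduction

Let $L$ be a symmetric ordinal scale, that is, a chain with least element $0$ glued at $0$ to its mirror image. Its positive elements are called *levels*. The *symmetric maximum* of Grabisch [8] is given by $a\oplus b=0$ if $b=-a$; otherwise $a\oplus b$ is the argument of larger absolute value. It plays the role of addition when gains and losses are only ordinal.

Since $\oplus$ is not associative, aggregating $n$ scores requires a *computation rule*. The strong rule, for instance, cancels pairs of extreme opposite terms as long as it can. Such a rule first inspects the scores and then chooses the parentheses. It is therefore not an expression of the algebra $(L,\oplus)$, in the way that $x_1+\dots+x_n$ is an expression of a group.

Our question is the following. *Which rules can be written as one formula in $\oplus$, valid for all scores, and how long must this formula be?* Variables may be repeated. For example, the strong rule on three terms is
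$$
\Big[\big((x\oplus y)\oplus z\big)\oplus\big((x\oplus z)\oplus y\big)\Big]\oplus\big((y\oplus z)\oplus x\big).
$$
An associative operation combines $n$ terms with length $n$ and depth $\lceil\log_2n\rceil$, so the answer measures the price of non associativity.

We determine all rules that have formulas, among those ignoring zero terms and the order of terms (Theorem 1). We then prove a lower bound on the length, with one factor for each cancelled level that the rule looks past (Theorem 2). For the strong rule, it gives the order of magnitude of the logarithm of the length, and of the depth, both on fixed finite scales and on infinite scales (Theorem 3).

Couceiro and Grabisch have studied the order structure of computation rules [5], the means they define [6], and their monotonicity [7], with parentheses depending on the scores. The closest earlier result is due to Briec [4, Prop. 2.3.3], who met the strong rule as a limit of odd power sums. He proved a recursion which, once unfolded, is a formula of length at least $n!$. On the three-element scale, the operations $\operatorname{sign}(x_1+\dots+x_n)$ and their compositions occur in constraint satisfaction, see [2,3]. We know of no earlier lower bound on the length.

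Our constructions use ideas of Valiant [12] and Berkowitz [1] from monotone complexity. Our lower bound follows the method of random restrictions, which goes back to Subbotovskaya [11], with restrictions and a measure of size adapted to cancellation.

Section 2 fixes notation. Section 3 characterizes the rules having formulas, and Section 4 states the lower bound, which is proved in the Appendix. Section 5 treats the strong rule, and Section 6 gives consequences and open questions.

## 2. Preliminaries

Scales have at least one level, and need not have a top element. We put $S:=\{-1,0,1\}$, and identify it with $\{-c,0,c\}$ for any level $c$. The unit vectors of $S^n$ are denoted by $e_i$. Unless otherwise stated, constants in $O(\cdot)$ are absolute.

A *formula* is built from variables with $\oplus$ alone. We view it as a binary tree whose leaves, ordered from left to right, carry variables. Its *length* is its number of leaves, and its *depth* is its height. A formula of depth $d$ has length at most $2^d$. Erasing leaves has the same effect as giving them the value $0$. When all leaves are erased, the value is $0$.

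Let $\|x\|:=\max_i|x_i|$. The operation $\oplus$ is isotone and commutes with the reflection [8]. Hence every formula $t$ is isotone and odd, and $|t(x)|\le\|x\|$.

For $x\ne0$, the *leading pattern* $\lambda(x)\in S^n$ keeps the signs of the entries of absolute value $\|x\|$, and is $0$ elsewhere. The map $[-c,c]\to S$ sending $\pm c$ to $\pm1$ and the rest to $0$ preserves $\oplus$. Therefore
$$
t(x)=t(\lambda(x))\cdot\|x\|\qquad\text{whenever }t(\lambda(x))\neq0, \tag{1}
$$
where $(\pm1)\cdot c:=\pm c$ and $0\cdot c:=0$. A *tie of size* $p\ge1$ is a vector of $S^n$ with exactly $p$ entries $1$ and $p$ entries $-1$.

We use two derived operations:
$$
a\circ b:=a\oplus(a\oplus b),\qquad \operatorname{maj}(a,b,c):=(a\oplus b)\circ c .
$$
We have $a\circ b=a$ if $|a|\ge|b|$, and $a\circ b=b$ otherwise. So $\circ$ is associative, and a product returns its first factor of largest absolute value. On $\{-1,1\}$, $\operatorname{maj}$ is the majority operation.

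**Definition 1.** Let $t$ be a formula and $\alpha\in S^n$. A leaf carrying $x_i$ *survives* $\alpha$ if $\alpha_i=0$, and the siblings of this leaf and of all its ancestors vanish at $\alpha$. We denote by $t_\alpha$ what remains of $t$ when the other leaves are erased.

**Lemma 1.** *If $t(\alpha)=0$ and $\lambda(x)=\alpha$, then $t(x)=t_\alpha(x)$.*

*Proof.* This is clear for a variable. If $t=t_1\oplus t_2$, then $t_1(\alpha)=-t_2(\alpha)$. If these values are non zero, no leaf survives, and $t(x)=0$ by (1). If they are zero, the surviving leaves are those surviving in $t_1$ or in $t_2$, and we conclude by induction. ∎

## 3. Computation rules with fixed parentheses

We consider finite sequences, and identify a rule with the result it returns. A rule is *anonymous* if this result depends neither on the order of the terms nor on the presence of zero terms, as in [5]. It *has fixed parentheses* if, for every $n$, some formula gives its result on all of $L^n$.

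Let $c_1>c_2>\cdots$ be the non zero absolute values occurring in $x$. Let $p_j$ and $q_j$ be the multiplicities of $c_j$ and $-c_j$. The strong rule, which we denote by $s$, returns $0$ if $p_j=q_j$ for all $j$. Otherwise, let $r+1$ be the first index where they differ. Then
$$
s(x)=\operatorname{sign}(p_{r+1}-q_{r+1})\cdot c_{r+1},
$$
and we call $\omega(x):=(p_1,\dots,p_r)$ the *tie word* of $x$. For example, $x=(3,3,-3,-3,2,-2,1)$ has $s(x)=1$ and $\omega(x)=(2,1)$.

**Definition 2.** Let $W$ be a non empty set of finite words over the positive integers, closed under taking prefixes. The *truncated strong rule* $s_W$ is given by $s_W(x):=s(x)$ if $s(x)\neq0$ and $\omega(x)\in W$, and by $s_W(x):=0$ otherwise.

This is a computation rule in the sense of [8]. Indeed, if $\omega(x)\notin W$, then the extreme terms of $x$ are opposite, and bracketing the positive and negative terms separately gives $0$. The set of all words gives $s$. The set reduced to the empty word gives
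$$
\sigma(x):=\operatorname{sign}\Big(\sum_i\lambda(x)_i\Big)\cdot\|x\|,\qquad\sigma(0):=0 .
$$

**Theorem 1.** *An anonymous rule has fixed parentheses if and only if it is a truncated strong rule.*

The two directions are proved in the next two subsections.

### 3.1. Symmetric formulas

**Proposition 1.** *If a formula $t$ defines a symmetric function on $L^n$, this function is $s_W$ for some $W$.*

*Proof.* Let $C$ be the set of vectors of $\{-1,1\}^{2q+1}$ with sum $\pm1$. We first show that no formula in $x_1,\dots,x_{2q+1}$ vanishes on $C$. (This obstruction is akin to the odd cycle relations of [2].)

A variable does not vanish on $C$, so a shortest counterexample has the form $t_1\oplus t_2$, with $t_1=-t_2$ on $C$. Both formulas are isotone, so $t_1$ takes equal values at comparable points of $C$. Now $C$ consists of the two middle layers of a Boolean lattice, and its comparability graph is connected. Thus $t_1$ is constant on $C=-C$. Being odd, it vanishes on $C$, which contradicts minimality.

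We turn to $t$. The variable $x_i$ occurs in $t$ if and only if $t(e_i)=1$, so all variables occur by symmetry. Let $f(p,q)$ be the value of $t$ on the vectors of $S^n$ with $p$ entries $1$ and $q$ entries $-1$. Oddness gives $f(q,p)=-f(p,q)$. Suppose that $p>q$ and $f(p,q)\ne1$. Then
$$
0=f(q,q)\le f(q+1,q)\le f(p,q)\le0 .
$$
Erasing all variables but $x_1,\dots,x_{2q+1}$ gives a formula vanishing on $C$, which is impossible. Hence $f(p,q)=\operatorname{sign}(p-q)$. By (1), $t(x)=s(x)$ unless $\lambda(x)$ is a tie.

We finish by induction on $n$, for all scales at once. Let $L'$ be the set of $a\in L$ such that $|a|<c$ for some level $c$. For each $p\le n/2$, fix a tie $\alpha$ of size $p$. By Lemma 1, $t_\alpha$ defines on $L'$ a symmetric function of the other $n-2p$ variables. If this function is zero, put $W_p:=\emptyset$. Otherwise it equals some $s_{W_p}$ by induction. Let $W$ consist of the empty word and of the words $pw$ with $w\in W_p$. Lemma 1 and symmetry give $t=s_W$. ∎

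Consider now an anonymous rule with fixed parentheses, and let $W$ be the set of tie words of the sequences with non zero result. Any two sequences can be padded with zeros to a common length. So Proposition 1 shows that $W$ is closed under prefixes and that the rule is $s_W$. This proves necessity in Theorem 1.

### 3.2. Construction of formulas

We use the following theorem of Valiant [12]: every threshold function $[b_1+\dots+b_N\ge j]$ of $N\geq 2$ bits has a formula of depth $O(\log N)$ in binary $\vee,\wedge$ and the constants $0,1$. Here $[\,\cdot\,]$ denotes a truth value.

Let $P$ be a set of positive integers. For $\alpha\in S^n\setminus\{0\}$, define $d_P(\alpha)\in\{-1,1\}$ as follows.

- If $\alpha$ is not a tie, it is $\operatorname{sign}\sum_i\alpha_i$.
- If $\alpha$ is a tie of size $p\notin P$, it is the first non zero entry of $\alpha$.
- If $\alpha$ is a tie of size $p\in P$, it is the opposite of this entry.

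The function $d_P$ is odd.

**Lemma 2.** *For $n\geq2$, there is a formula $u_P$ of depth $O(\log n)$ such that $u_P(x)=d_P(\lambda(x))\cdot\|x\|$ for all $x\ne0$, on every scale.*

*Proof.* By (1), it suffices to obtain $u_P=d_P$ on $S^n\setminus\{0\}$.

*A Boolean formula.* Encode $\alpha$ by the $2n$ bits $[\alpha_i\ge0]$ and $[\alpha_i\ge1]$, denoted by $b_1,\dots,b_{2n}$. Their sum is $|b|=n+\sum_i\alpha_i$. On ties, $[d_P=1]$ has a Boolean formula of depth $O(\log n)$ with negations. Indeed, the first non zero entry is found by a disjunction of $n$ conjunctions, and the condition $p\in P$ is a disjunction of at most $n$ differences of threshold functions.

Push the negations to the inputs. Following Berkowitz [1], replace $\neg b_j$ by $[\sum_{l\ne j}b_l\ge n]$, which has the same value when $|b|=n$. If $g$ is the resulting formula, then
$$
[\,|b|\ge n+1\,]\vee\big([\,|b|\ge n\,]\wedge g\big) \tag{2}
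$$
has no negation, has depth $O(\log n)$, and computes $[d_P=1]$ for all $\alpha\neq0$.

*Translation.* Call a formula *decisive* if it does not vanish at any point of $S^n\setminus\{0\}$. Given decisive formulas $y,z$, make the following replacements in (2):

- the constants $1$ and $0$ become $y$ and $z$;
- the bits $[\alpha_i\ge0]$ and $[\alpha_i\ge1]$ become $x_i\circ y$ and $x_i\circ z$;
- $a\vee b$ and $a\wedge b$ become $\operatorname{maj}(a,b,y)$ and $\operatorname{maj}(a,b,z)$.

Call the result $\Psi$, and put $\Phi(y,z):=\operatorname{maj}(y,z,\Psi)$. This formula is decisive, and its depth exceeds the larger depth of $y,z$ by $O(\log n)$.

Where $(y,z)=(1,-1)$, it simulates (2) and equals $d_P$. By oddness, it also equals $d_P$ where $(y,z)=(-1,1)$. Where $y=z$, it equals $y$. Thus $\Phi(y,z)$ differs from $d_P$ only where both $y$ and $z$ do.

*Amplification.* Take the product $x_{\pi(1)}\circ\dots\circ x_{\pi(n)}$, bracketed with depth $O(\log n)$, for a uniformly random permutation $\pi$. It is decisive. At any fixed $\alpha\ne0$, it differs from $d_P(\alpha)$ with probability at most $1/2$. Two rounds of $\Phi$, applied to independent copies, reduce this probability to at most $1/16$.

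Applying $\operatorname{maj}$ to three independent copies turns an error probability $\delta$ into at most $3\delta^2$. After $\lceil\log_2n\rceil$ such rounds, the error probability is at most $(3/16)^n<3^{-n}$. Hence some outcome is correct at every $\alpha\ne0$. Its depth is $O(\log n)$. ∎

The last step is amplification as in [12]. For Boolean formulas made of majority gates without constants, see also [9].

Let $\mathbb N$ be the set of positive integers. We have $\sigma=u_\emptyset\oplus u_{\mathbb N}$, so $\sigma$ has depth $O(\log n)$. Define $\beta:L^n\to L^n$ by
$$
\beta(x)_i:=x_i\oplus\sigma\big((x_j)_{j\ne i}\big). \tag{3}
$$
We always have $\|\beta(x)\|\le\|x\|$. If $\lambda(x)$ is a tie, the second term in (3) equals $-x_i$ when $|x_i|=\|x\|$, and $0$ otherwise. In this case $\beta$ replaces the extreme entries of $x$ by $0$ and keeps the others.

**Proposition 2.** *If all words of $W$ have at most $r$ letters, then $s_W$ has a formula of depth $O((r+1)\log n)$ on $n\ge2$ terms.*

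*Proof.* We use induction on $r$. The case $r=0$ is $\sigma$. For each $p\le n/2$ with $(p)\in W$, put
$$
v_p:=u_\emptyset\oplus u_{\{p\}},\qquad v'_p:=u_{\mathbb N}\oplus u_{\mathbb N\setminus\{p\}},\qquad g_p(x):=s_{W_p}(\beta(x)),
$$
where $W_p:=\{w\mid pw\in W\}$. Let $h_p:=(v_p\circ g_p)\oplus(v'_p\circ g_p)$, and take $x\neq0$.

- If $\lambda(x)$ is not a tie, then $v_p(x)=v'_p(x)=\sigma(x)=\pm\|x\|$, so $h_p(x)=\sigma(x)$.
- If it is a tie of size $p$, then $v_p(x)=v'_p(x)=0$, so $h_p(x)=g_p(x)=s_W(x)$.
- If it is a tie of another size, then $v_p(x)=-v'_p(x)=\pm\|x\|$, so $h_p(x)=0$.

Therefore $s_W$ is the $\oplus$-sum of $\sigma$ and of the $h_p$, with any parentheses. With balanced parentheses, the induction step adds $O(\log n)$ to the depth. ∎

For a given $n$, only words with fewer than $n/2$ letters matter. This completes the proof of Theorem 1.

## 4. The length of formulas

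The above construction multiplies the length by a polynomial factor for each cancelled level. Our main result shows that a multiplicative cost cannot be avoided.

**Theorem 2.** *Let $t$ be a formula of length $\ell$ computing $s_W$ on $L^n$. Let $(p_1,\dots,p_r)\in W$, with $r\ge1$ and $p_1+\dots+p_r\le n/4$, and assume that $L$ has at least $r+1$ levels. Then*
$$
\text{(i)}\quad \ell\ \ge\ \frac n4\prod_{j=1}^r\frac{\sqrt{p_j+1}}{10},
\qquad\qquad
\text{(ii)}\quad \ell\ \ge\ \frac n8\prod_{j=1}^r(p_j+1)^{1/648}.
$$

The proof is in the Appendix. Bound (i) is the better one for large ties, while (ii) is useful for ties of any size.

**Corollary 1.** *Suppose that an anonymous rule has formulas of length polynomial in the number of terms. If it returns a non zero result on a sequence $x$ of $n\geq 2$ terms, then $\omega(x)$ has $O(\log n)$ letters, with a constant depending on the rule.*

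*Proof.* The rule is some $s_W$ by Theorem 1. The $r$ letters of $\omega(x)\in W$ have sum less than $n/2$, and $x$ involves at least $r+1$ levels. Applying (ii) to the formula on $2n$ terms gives $2^{r/648}\le n^{O(1)}$. ∎

## 5. The case of the strong rule

On large scales, the following construction is better than Proposition 2. It is a balanced version of Briec's recursion, which splits off one term at a time.

**Proposition 3.** *On every scale, the strong rule on $n$ terms has a formula of length at most $4^n$ and depth $O(n)$.*

*Proof.* Let $n\ge2$. For $A\subseteq\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, put $y_A:=s(x_A)\oplus s(x_{A^c})$, where $x_A$ is the subsequence indexed by $A$.

We first check that $y_A\in\{0,s(x)\}$ (see also [4, Lemma 2.3.6]). Suppose $y_A\ne0$. At every level above $|y_A|$, each part has as many positive as negative terms. At level $|y_A|$, the excess of each part is zero or has the sign of $y_A$, and at least one excess is non zero. Hence $s(x)=y_A$.

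Suppose next that $s(x)\ne0$. Take a maximal family of disjoint pairs of opposite non zero terms. Some term is unpaired, so we can choose $A$ of the required size separating no pair. Each of $s(x_A)$ and $s(x_{A^c})$ is then $0$ or an unpaired term, and they are not both $0$. By maximality they are not opposite, so $y_A\ne0$.

Thus $s(x)$ is the $\oplus$-sum of all the $y_A$, with any parentheses. Recursively, this gives a length
$$
T(n)=\tbinom n{\lfloor n/2\rfloor}\big(T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)\big),\qquad T(1)=1 .
$$
By induction, the two factors are at most $\frac12 2^n$ and $2\cdot2^n$ for even $n$, and at most $\frac38 2^n$ and $\frac52 2^n$ for odd $n\ge3$. So $T(n)\le4^n$. With balanced parentheses, the step from $\lceil n/2\rceil$ to $n$ adds at most $n$ to the depth. ∎

**Theorem 3.** *Let $n\geq2$, and let $\ell$ and $d$ be the least length and the least depth of a formula computing the strong rule on $L^n$.*

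*(i) If $L$ has exactly $k$ levels, then*
$$
\frac n4\Big(\frac n{400k}\Big)^{(k-1)/2}\le\ \ell\ \le\ 2^d\ \le\ n^{O(k)} .
$$
*In particular, for fixed $\varepsilon>0$, $k\le n^{1-\varepsilon}$ and $n$ large, we have $\ell=n^{\Theta(k)}$ and $d=\Theta(k\log n)$, with constants depending only on $\varepsilon$.*

*(ii) If $L$ is infinite, or has more than $n/1600$ levels, then*
$$
2^{\lfloor n/1600\rfloor}\le\ell\le4^n\qquad\text{and}\qquad d=\Theta(n).
$$

*Proof.* All variables must occur, so $\ell\ge n$.

(i) Tie words have at most $k-1$ letters, and Proposition 2 gives the upper bound. The lower bound is trivial if $k=1$ or $n\le400k$. Otherwise, apply Theorem 2(i) with $r=k-1$ and all $p_j=\lfloor n/(4k)\rfloor$.

(ii) For $n\ge1600$, apply Theorem 2(i) with $r=\lfloor n/1600\rfloor$ and all $p_j=399$. The upper bounds are those of Proposition 3, and $d\ge\log_2\ell$. ∎

Each of two relaxations removes the exponential cost.

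**Proposition 4.** *The following hold for $n\ge2$, uniformly in the scale.*

*(i) If intermediate results can be reused, a fixed sequence of $n^{O(1)}$ applications of $\oplus$ computes the strong rule on $n$ terms.*

*(ii) If the reflection is allowed, the strong rule has a formula of depth $O(\log n)$, hence of length $n^{O(1)}$.*

*Proof.* (i) We have
$$
s(x)=\sigma(x)\circ\sigma(\beta(x))\circ\dots\circ\sigma(\beta^{\lfloor n/2\rfloor}(x)).
$$
Indeed, as long as the leading pattern is a tie, the factor is $0$ and $\beta$ removes the top level. The first non zero factor, if any, is $s(x)$, and no later factor has a larger absolute value. Each stage uses $n+1$ formulas of depth $O(\log n)$.

(ii) Put $a\restriction b:=a\oplus-\big((b\circ a)\oplus(-b)\big)$. This equals $a$ if $|a|\le|b|$, and $0$ otherwise. Let $z_i:=\sigma(x_1\restriction x_i,\dots,x_n\restriction x_i)$. Then $z_i=0$ if $x_i=0$, and $z_i=\operatorname{sign}(p_j-q_j)\cdot c_j$ if $|x_i|=c_j$. Hence $s(x)=z_1\circ\dots\circ z_n$. ∎

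## 6. Consequences and perspectives

The rules for which [8] states its Möbius inversion formula lie between the splitting rule and the weak rule. They all return $0$ on $(c,c,-c)$, so none of them has fixed parentheses, by Proposition 1. This includes the splitting rule, although it is odd and isotone.

In decision making, the merit of the strong rule is that it keeps discriminating after extreme scores have cancelled. By Corollary 1, an anonymous rule with formulas of polynomial length can do so for only logarithmically many levels.

Reusing intermediate results does not reduce depth. So on an infinite scale, any fixed network of $\oplus$-gates for the strong rule has depth $\Omega(n)$, whatever its size. The reflection brings this down to $O(\log n)$, even though the function computed is isotone.

Our bounds do not determine the order of $\log\ell$ when $k=n^{1-o(1)}$ and $k=o(n)$. The constants have not been optimized, and the exact exponential rate in Theorem 3(ii) is unknown. Lastly, Lemma 2 is probabilistic, and explicit formulas of the same depth would be useful.

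## Appendix. Proof of Theorem 2

We apply random ties one after the other. An individual leaf need not be likely to disappear: in (3), the leaf $x_i$ survives every tie that does not involve it. We therefore count blocks of consecutive leaves involving few distinct variables.

A *comb* in a formula is a possibly empty sequence of subtrees $a_1,\dots,a_h$ such that $a_l$ lies inside the sibling of $a_j$ whenever $l>j$. We need two facts.

**(a)** *An interval of consecutive leaves is the set of leaves of two combs.*

An initial interval of a subtree is given by one comb, by induction. Either it is the whole subtree, or it lies in the left child, or it consists of the left child followed by an initial interval of the right child. The same holds for final intervals. An interval of at least two leaves splits, at their lowest common ancestor, into a final and an initial interval.

**(b)** *When leaves are erased, the non empty remains of the members of a comb form a comb.*

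If $a_j$ and a later member both keep a leaf, then the remains of $a_j$ and of its sibling are still siblings.

The technical lemma is the following. Its second step is an analogue of the classical fact that majority has the largest total influence among monotone functions. Influences are used for related circuit bounds in [10].

**Lemma 3.** *Let $n\ge4$, $p\ge1$, $m\le n$ and $m-2p\ge n/2$. Consider a comb in a formula on $m$ variables, and suppose that its set $B$ of variables has size $b\le n/4$. Let $\alpha\in S^m$ be a uniformly random tie of size $p$. Let $b'$ be the number of variables having a leaf in the comb that survives $\alpha$. Then*
$$
\mathbb E\,b'\le b-\frac{b^2}{2n}\qquad\text{and}\qquad\mathbb E\,b'\le\frac n{2\sqrt{p+1}} .
$$

*Proof.* We may assume that the comb $a_1,\dots,a_h$ is not empty. Put $m':=m-2p$ and $F:=a_1\circ\dots\circ a_h$. On $S^m$, the function $F$ is odd, isotone, and depends only on the coordinates in $B$.

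*Step 1: surviving variables are pivotal.* Suppose that a leaf $x_i$ of $a_j$ survives $\alpha$. The siblings along its path to the root vanish at $\alpha$, so they are non negative at $\alpha+e_i$. It follows that $a_j(\alpha+e_i)=1$. These siblings include $a_1,\dots,a_{j-1}$, so $F(\alpha+e_i)=1$. Likewise $F(\alpha-e_i)=-1$. Since $F$ is isotone,
$$
2b'\le\sum_{i:\ \alpha_i=0}\big(F(\alpha+e_i)-F(\alpha-e_i)\big).
$$
Choose $i$ uniformly among the $m'$ zero coordinates of $\alpha$. Then $\gamma:=\alpha+e_i$ is uniform among the vectors with $p+1$ entries $1$ and $p$ entries $-1$, and $\alpha-e_i$ is distributed as $-\gamma$. Hence
$$
\mathbb E\,b'\le m'\,\mathbb E F(\gamma).
$$

*Step 2: comparison with the sign of the sum.* Let $\eta\in S^B$ have $j$ entries $1$ and $l$ entries $-1$, with $j\ge l$. To extend $\eta$ to a value of $\gamma$, one places $p+1-j$ entries $1$ and $p-l$ entries $-1$ outside $B$. For $-\eta$, these numbers are $p+1-l$ and $p-j$.

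The totals are the same, and the first split is at least as even as the second. So $\eta$ is at least as likely as $-\eta$ to be the restriction of $\gamma$, with equality if $j=l$. Pairing $\eta$ with $-\eta$, and using that $F$ is odd and $|F|\le1$, we get
$$
\mathbb EF(\gamma)\le\mathbb EG(\gamma),\qquad\text{where } G(\gamma):=\operatorname{sign}\sum_{i\in B}\gamma_i .
$$
Let $X:=\sum_{i\in B}\alpha_i$, and let $Z$ be the number of zero coordinates of $\alpha$ in $B$. Since $\mathbb EG(\alpha)=0$,
$$
\mathbb E\,b'\le\mathbb E\sum_{i:\ \alpha_i=0}\big(G(\alpha+e_i)-G(\alpha)\big)=\mathbb E\big(Z\cdot[X\in\{0,-1\}]\big). \tag{4}
$$

*Step 3: estimation.* Generate $\alpha$ by drawing successively $p$ disjoint uniformly random pairs of coordinates, and then placing $1$ and $-1$ in each pair by a fair coin. Call a pair *split* if it has exactly one member in $B$, and let $Y$ be the number of split pairs.

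Given the pairs, $Z$ is fixed and $X$ is a sum of $Y$ independent signs. So $X\in\{0,-1\}$ has conditional probability $2^{-Y}\binom Y{\lfloor Y/2\rfloor}$. This is at most $(1+Y)^{-1/2}$, and at most $1/2$ when $Y\ge1$.

Since $b\le m/2$, the first pair is split with probability $b(m-b)/\binom m2\ge b/n$. As $Z\le b$, (4) gives $\mathbb E\,b'\le b\,(1-b/(2n))$. This is the first bound.

For the second, draw one more pair among the $m'$ unused coordinates. Since $Z\le m'/2$, it is split with conditional probability $Z(m'-Z)/\binom{m'}2\ge Z/n$. Let $I_j$ indicate that the $j$-th pair is split. The $p+1$ pairs are exchangeable, so, with $0/0:=0$,
$$
\frac1n\,\mathbb E\frac Z{1+Y}\ \le\ \mathbb E\frac{I_{p+1}}{I_1+\dots+I_{p+1}}\ \le\ \frac1{p+1}.
$$
By (4) and the Cauchy–Schwarz inequality,
$$
\mathbb E\,b'\le\mathbb E\frac Z{\sqrt{1+Y}}\le\Big(\mathbb EZ\cdot\mathbb E\frac Z{1+Y}\Big)^{1/2}\le\Big(\frac n4\cdot\frac n{p+1}\Big)^{1/2}. \qquad∎
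$$

*Proof of Theorem 2.* The assumptions imply $n\ge4$. We shall choose successive ties $\alpha^1,\dots,\alpha^r$ of sizes $p_1,\dots,p_r$, each on the variables left unused by the previous ones. At least $n/2$ variables always remain unused. Put $t_0:=t$ and $t_j:=(t_{j-1})_{\alpha^j}$.

*Whatever the choices, the variables of $t_j$ are exactly the unused ones.* Used variables do not survive. For the converse, fix levels $c_1>\dots>c_{r+1}$, and let $x^j$ carry the ties $\alpha^1,\dots,\alpha^j$ at levels $c_1,\dots,c_j$, with zeros elsewhere.

We claim that $t(x)=t_j(x)$ whenever $x$ agrees with $x^j$ on the used variables and its other entries have absolute value below $c_j$. For $j=0$ there is nothing to prove. The claim for $j-1$ gives $t_{j-1}(x^j)=s_W(x^j)=0$, that is, $t_{j-1}(\alpha^j)=0$. Lemma 1 then gives the claim for $j$.

Now change $x^j$ by giving the value $c_{j+1}$ to one unused variable. Since $(p_1,\dots,p_j)\in W$, the value of $t$, hence of $t_j$, becomes $c_{j+1}$. So this variable occurs in $t_j$.

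*Cuts.* A *cut* of the current formula is a partition of its leaves into $Q$ intervals, possibly empty, each involving at most $n/4$ distinct variables. Since at least $n/2$ variables occur, every cut has $Q\ge2$. Since $\ell\ge n$ and $\lfloor n/4\rfloor\ge n/7$, the formula $t$ has a cut of size
$$
Q_0=\big\lceil\ell/\lfloor n/4\rfloor\big\rceil\le8\ell/n. \tag{5}
$$
By (a), a cut yields $2Q$ combs. Let $A$ be the sum of their numbers of variables, and put $\rho:=2Qn/A$. Then $A\ge n/2$ and $\rho\ge4$. We use two moves.

*Applying the next tie, of size $p$.* We keep the remains of the intervals and of the combs, as (b) allows, so $Q$ does not change. By Lemma 3 and the convexity of the square, some choice of the tie gives a new sum
$$
A'\le\min\Big\{A\Big(1-\frac1{2\rho}\Big),\ \frac{Qn}{\sqrt{p+1}}\Big\}.
$$
For this choice, the new value of $\rho$ satisfies
$$
\rho'\ge\rho+\tfrac12\qquad\text{and}\qquad\rho'\ge2\sqrt{p+1}. \tag{6}
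$$

*Merging.* We merge two adjacent intervals whenever their union involves at most $n/4$ variables, as long as possible, and then choose new combs by (a). In the resulting cut, of size $Q'$, any two adjacent intervals together involve more than $n/4$ variables. Hence $\lfloor Q'/2\rfloor\,n/4\le A$, and
$$
Q'\le\frac{8A}n+1\le\frac{10A}n=\frac{20\,Q}\rho . \tag{7}
$$

(i) Merge after every tie. By (6) and (7),
$$
2\le Q_0\prod_{j=1}^r\frac{10}{\sqrt{p_j+1}},
$$
and (5) gives the result.

(ii) Merge only after a tie which leaves $\rho\ge40$. This divides the ties into *complete batches*, each ending with a merge, and possibly one last incomplete batch. By (6), a batch contains at most $71$ ties which leave $\rho<40$, and each of these has $p+1<400<2^9$.

Consider a complete batch, and put $D:=\rho/20\ge2$, with $\rho$ taken just before the merge. By (7), the merge divides $Q$ by at least $D$. By (6), the last tie of the batch has $p+1\le\rho^2/4=100D^2\le D^9$. So the product of the numbers $p+1$ over the batch is at most $2^{9\cdot71}D^9\le D^{648}$. Over an incomplete batch, this product is at most $2^{648}$.

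The product of the numbers $D$ over all complete batches is at most $Q_0/2$. Therefore
$$
\prod_{j=1}^r(p_j+1)\le Q_0^{648},
$$
and (5) gives the result. ∎
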